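\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[super]{cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\T}{\mathrm T}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bu}{\mathbf u}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\be}{\mathbf e}
\newcommand{\bw}{\mathbf w}
\newcommand{\by}{\mathbf y}
\newcommand{\Gpr}{\Gamma_{\mathrm{pr}}}
\newcommand{\GE}{\Gamma_{\mathrm E}}
\newcommand{\GLap}{\Gamma_{\mathrm{Lap}}}
\newcommand{\uMAP}{\mathbf u_{\mathrm{MAP}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}

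\begin{document}

\title[A short proof of the UQ-VAE convergence theorem]{A short proof of the convergence theorem for\\ uncertainty quantification variational autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bayesian inverse problems ask for the parameters of a model, and for their uncertainty, given noisy measurements. Uncertainty Quantification Variational AutoEncoders (UQ-VAE) are neural networks trained to return both. Tonini, Bui-Thanh, Regazzoni, Dede' and Quarteroni introduced a loss function for these networks whose stationary points, in the limit of a vanishing perturbation, determine the maximum a posteriori estimate and the Laplace covariance for a $C^1$ forward map. In this work, we give a simpler proof of their theorem under the same hypotheses. We write the loss as a sum of squares and add a multiple of one column of the Cholesky factor to another. Only two squares change, so one scalar derivative and the mean value theorem replace the gradient formulas and Taylor expansions of the original proof. The argument also covers the triangular constraint on the Cholesky factor, which the original proof does not treat. As a consequence, the convergence and invertibility assumed in the theorem follow from boundedness, and always hold for minimizers.
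\end{abstract}
\maketitle

\section{Introduction}
A forward model predicts measurements from parameters, and an inverse problem goes in the opposite direction. When the measurements are noisy, the Bayesian formulation describes the unknown parameters by their posterior distribution \cite{stuart}. Two common summaries of this distribution are its mode, the Maximum A Posteriori (MAP) estimate, and the Laplace covariance, obtained by linearizing the model at the mode.

Neural networks can be trained to produce such summaries directly from the data. Uncertainty Quantification Variational AutoEncoders (UQ-VAE) were introduced for this purpose in Ref.~\citen{goh}. They have since been applied to photoacoustic tomography \cite{sahlstrom}, and several training objectives have been compared \cite{srivastava}. In Ref.~\citen{toniniDede}, Tonini and Dede' designed a loss function whose stationary points determine the exact posterior when the forward map is affine. For other maps, that loss has to be evaluated by sampling.\\
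In Ref.~\citen{source}, Tonini, Bui-Thanh, Regazzoni, Dede' and Quarteroni replaced the sampling by increments of the forward map, with step $\theta$, along the columns of a Cholesky factor $C$. Their main result (Theorem 2 there) recovers the MAP estimate and the Laplace covariance from the stationary points as $\theta\to0$. Their proof, the only one we know, computes the full gradients of the loss in the mean and in $C$. It then expands the forward map and its Jacobian around a point that moves with $\theta$, and carries the remainders through a vector equation and a matrix equation.

In this work, we prove the same theorem without computing either gradient and without expansions. We still pass to the limit in first order conditions, but we choose conditions that involve only two terms of the loss. They come from elementary column operations, which change one column of $C$ and one row of $C^{-1}$. Each operation gives an exact scalar identity, and in the limit these identities are the entries of the desired matrix equation. The statement on the mean follows from continuity alone.\\
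Two devices are borrowed. Stacking the prior and data misfits into one residual is standard in least squares, and is used for instance in randomize-then-optimize sampling \cite{bardsley}. Perturbing a matrix multiplicatively is the idea of the relative gradient \cite{cardoso}, and triangular perturbations of this kind appear in natural gradient updates of Cholesky factors \cite{tan}. No result of these works is needed below.

Section~\ref{sec:bayes} contains the setting, the theorem, its proof and a corollary on its hypotheses; Section~\ref{sec:test} shows the role of the triangular constraint on a test case solved by hand; Section~\ref{sec:concl} discusses the scope of the result.

\section{Bayesian inverse problems}\label{sec:bayes}
We first recall the two quantities to be recovered, in the notation of Ref.~\citen{source}, and then turn to the loss function.

The parameters $U\in\R^D$ and the data $Y\in\R^O$ are related by
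\[
Y=\F(U)+E,
\]
where $\F\in C^1(\R^D,\R^O)$, and $U\sim\mathcal N(\bmu_{\mathrm{pr}},\Gpr)$ and $E\sim\mathcal N(\bmu_{\mathrm E},\GE)$ are independent. Both covariances are symmetric positive definite (SPD). We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\bu}_A^2=\bu^\T A\bu$, $\be_i$ for the coordinate vectors and $J$ for Jacobian matrices.\\
Fix an observation $\by\in\R^O$. The posterior density is proportional to $e^{-\Phi/2}$, where
\[
\Phi(\bu)=\norm{\bu-\bmu_{\mathrm{pr}}}^2_{\Gpr^{-1}}+\norm{\by-\bmu_{\mathrm E}-\F(\bu)}^2_{\GE^{-1}}.
\]
The MAP estimate $\uMAP$ is a minimizer of $\Phi$, which exists because $\Phi$ is continuous and coercive. The Laplace covariance is
\begin{equation}\label{eq:Lap}
\GLap=\left(\Gpr^{-1}+J_\F(\uMAP)^\T\GE^{-1}J_\F(\uMAP)\right)^{-1}.
\end{equation}

\subsection{Loss function}
Let $\bmu\in\R^D$, let $C\in\R^{D\times D}$ be a Cholesky factor, that is, lower triangular with positive diagonal, and let $\Gamma=CC^\T$. For $\theta\neq0$, the loss function of Ref.~\citen{source} is
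\begin{equation}\label{eq:loss}
L_\theta(\bmu,C)=\Phi(\bmu)+\theta^2\tr\left(\Gamma^{-1}\Gpr\right)+\theta^2\tr\left(\Gpr^{-1}\Gamma\right)+\tr\left(\GE^{-1}\Delta\Delta^\T\right),
\end{equation}
where the $i$-th column of $\Delta\in\R^{O\times D}$ is $\F(\bmu+\theta C\be_i)-\F(\bmu)$.\\
The following is Theorem 2 of Ref.~\citen{source}. In it, $\theta$ may tend to $0$ through any set of nonzero values, for example along a sequence.

\begin{thm}\label{thm:main}
Let $\F\in C^1(\R^D,\R^O)$ and let $\uMAP$ be the only stationary point of $\Phi$. For each $\theta$, let $(\hat\bmu(\theta),\hat C(\theta))$ be a stationary point of $L_\theta$. If these points have a finite limit $(\bmu_0,C_0)$ as $\theta\to0$, with $C_0$ invertible, and $\Gamma_0=C_0C_0^\T$, then
\[
\bmu_0=\uMAP,\qquad \Gamma_0\Gpr^{-1}\Gamma_0=\GLap.
\]
\end{thm}

\begin{proof}
Stack the two misfits into the $C^1$ map
\[
\G(\bu)=\begin{bmatrix}\Gpr^{-1/2}(\bu-\bmu_{\mathrm{pr}})\\[2pt] \GE^{-1/2}(\by-\bmu_{\mathrm E}-\F(\bu))\end{bmatrix},
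\qquad\text{so that}\qquad
\GLap^{-1}=J_\G(\uMAP)^\T J_\G(\uMAP).
\]
Let $\bc_i$ be the columns of $C$ and $\bb_i^\T$ the rows of $C^{-1}$. Since $\Gamma=\sum_i\bc_i\bc_i^\T$ and $\Gamma^{-1}=\sum_i\bb_i\bb_i^\T$, the loss \eqref{eq:loss} reads
\begin{equation}\label{eq:squares}
L_\theta(\bmu,C)=\Phi(\bmu)+\sum_{i=1}^D\norm{\G(\bmu+\theta\bc_i)-\G(\bmu)}^2+\theta^2\sum_{i=1}^D\norm{\bb_i}^2_{\Gpr}.
\end{equation}

The last sum does not contain $\bmu$. The rest is a $C^1$ function of $(\theta,\bmu,C)$ which equals $\Phi(\bmu)$ at $\theta=0$. Stationarity in $\bmu$ therefore passes to the limit and gives $\nabla\Phi(\bmu_0)=\mathbf 0$, that is, $\bmu_0=\uMAP$.

Now let $(\bmu,C)$ be any stationary point of $L_\theta$ and fix $j\ge k$. For small $\abs t$, the matrix $C(I+t\be_j\be_k^\T)$ is again a Cholesky factor, with inverse $(I-s\be_j\be_k^\T)C^{-1}$, where $s=t/(1+t\delta_{jk})$. Thus $\bc_k$ becomes $\bc_k+t\bc_j$, $\bb_j$ becomes $\bb_j-s\bb_k$, and nothing else changes in \eqref{eq:squares}. The derivative at $t=0$ vanishes, so
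\[
\theta\,\bw^\T\bigl(\G(\bmu+\theta\bc_k)-\G(\bmu)\bigr)=\theta^2\,\bb_j^\T\Gpr\bb_k,
\qquad\text{where }\bw=J_\G(\bmu+\theta\bc_k)\,\bc_j.
\]
Apply the mean value theorem to the real function $\bu\mapsto\bw^\T\G(\bu)$ and cancel $\theta^2$. For some $\bxi$ on the segment from $\bmu$ to $\bmu+\theta\bc_k$, we obtain
\begin{equation}\label{eq:identity}
\bc_j^\T J_\G(\bmu+\theta\bc_k)^\T J_\G(\bxi)\,\bc_k=\bb_j^\T\Gpr\bb_k.
\end{equation}

Take $(\bmu,C)=(\hat\bmu(\theta),\hat C(\theta))$ and let $\theta\to0$. The segment shrinks to $\uMAP$, so \eqref{eq:identity} becomes the $(j,k)$ entry of
\[
C_0^\T\,\GLap^{-1}\,C_0=C_0^{-1}\,\Gpr\,C_0^{-\T}.
\]
Both sides are symmetric, so the entries with $j\ge k$ give the whole equality. Hence $\GLap^{-1}=\Gamma_0^{-1}\Gpr\Gamma_0^{-1}$, and taking inverses completes the proof.
\end{proof}

\emph{Remark.} The proof holds word for word if $C$ ranges over all invertible matrices, since the same variations are admissible. The proof in Ref.~\citen{source} sets all $D^2$ entries of $\partial L_\theta/\partial C$ to zero, which is justified in that setting. Among Cholesky factors, stationarity constrains only the entries on and below the diagonal, and Section~\ref{sec:test} shows that the others need not vanish. The proof above covers both settings.\\
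\emph{Remark.} For affine $\F$, no limit is needed. The sums in \eqref{eq:squares} do not depend on $\bmu$, the function $\Phi$ is strictly convex, and $J_\G$ in \eqref{eq:identity} is constant. Every stationary point of every $L_\theta$ then satisfies $\bmu=\uMAP$ and $\Gamma\Gpr^{-1}\Gamma=\GLap$, as observed in Ref.~\citen{source}.\\
\emph{Remark.} Uniqueness of the stationary point of $\Phi$ serves only to identify $\bmu_0$. Without it, $\bmu_0$ is still stationary for $\Phi$, and $\Gamma_0\Gpr^{-1}\Gamma_0$ is given by \eqref{eq:Lap} with $\bmu_0$ in place of $\uMAP$.

\subsection{Uncertainty quantification variational autoencoders}
The encoder of a UQ-VAE maps $\by$ to a pair $(\bmu,C)$, with $C$ a Cholesky factor, and is trained to minimize $L_\theta$. It is therefore useful to know that minimizers satisfy the hypotheses of Theorem~\ref{thm:main}. This is a further consequence of \eqref{eq:identity}.

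\begin{cor}\label{cor:bounded}
Let $\F\in C^1(\R^D,\R^O)$, let $\uMAP$ be the only stationary point of $\Phi$, and let $C$ range over the Cholesky factors.
\begin{enumerate}
\item[(i)] Every family of stationary points of $L_\theta$ that stays bounded as $\theta\to0$ has a limit $(\bmu_0,C_0)$ with $C_0$ invertible.
\item[(ii)] Each $L_\theta$ has a minimizer, and the minimizers are uniformly bounded for $0<\abs\theta\le1$.
\end{enumerate}
In particular, Theorem~\ref{thm:main} applies to every family of minimizers.
\end{cor}

\begin{proof}
(i) The left side of \eqref{eq:identity} is bounded along the family. Taking $j=k$ shows that $\hat C(\theta)^{-1}$ is bounded. Hence, at every cluster point $(\bmu_0,C_0)$, the matrix $C_0$ is invertible and so is a Cholesky factor. Theorem~\ref{thm:main}, applied along a sequence, gives $\bmu_0=\uMAP$ and
\[
\left(\Gpr^{-1/2}\Gamma_0\Gpr^{-1/2}\right)^2=\Gpr^{-1/2}\GLap\Gpr^{-1/2}.
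\]
SPD square roots and Cholesky factors are unique, so this determines $\Gamma_0$ and $C_0$. A bounded family with a single cluster point converges.

(ii) The last trace in \eqref{eq:loss} is nonnegative, so
\begin{equation}\label{eq:lower}
L_\theta(\bmu,C)\ge\Phi(\bmu)+\theta^2\sum_{i=1}^D\left(\norm{\bc_i}^2_{\Gpr^{-1}}+\norm{\bb_i}^2_{\Gpr}\right).
\end{equation}
Thus $\bmu$, $C$ and $C^{-1}$ are bounded on each sublevel set of $L_\theta$. These sets are therefore compact and a minimizer exists. It is stationary because the Cholesky factors form an open set of lower triangular matrices.\\
Since $\G$ is Lipschitz on bounded sets, \eqref{eq:squares} gives a constant $K$ with $L_\theta(\uMAP,I)\le\min\Phi+K\theta^2$ for $0<\abs\theta\le1$. By \eqref{eq:lower}, every minimizer then satisfies $\Phi(\bmu)\le\min\Phi+K$ and $\sum_i\norm{\bc_i}^2_{\Gpr^{-1}}\le K$, which bounds $\bmu$ and $C$.
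\end{proof}

\emph{Remark.} The limit $\Gamma_0$ is the matrix geometric mean of $\Gpr$ and $\GLap$, and the uniqueness argument in (i) is the classical one for that mean (Section 4.1 of Ref.~\citen{bhatia}).

\section{Analytical test case}\label{sec:test}
We exhibit stationary points among Cholesky factors that satisfy all the hypotheses of Theorem~\ref{thm:main}, but at which the full matrix $\partial L_\theta/\partial C$ is not zero. The results above do not depend on this example.

Take $D=2$, $O=1$, $\bmu_{\mathrm{pr}}=\mathbf 0$, $\Gpr=I$, $\by=\bmu_{\mathrm E}=0$, $\GE=1$ and $\F(\bu)=(1+u_1)u_2$. Then
\[
\Phi(\bu)=u_1^2+\left(1+(1+u_1)^2\right)u_2^2
\]
has the single stationary point $\uMAP=\mathbf 0$, and $\GLap=\diag(1,1/2)$. For $\bmu=(m,n)$ and an invertible $C=\left[\begin{smallmatrix}p&z\\ r&q\end{smallmatrix}\right]$, formula \eqref{eq:loss} gives
\begin{align*}
L_\theta={}&\Phi(m,n)+\theta^2\left(p^2+q^2+r^2+z^2\right)\left(1+(pq-rz)^{-2}\right)\\
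&+\theta^2\bigl((1+m+\theta p)r+np\bigr)^2+\theta^2\bigl((1+m+\theta z)q+nz\bigr)^2.
\end{align*}
Cholesky factors have $z=0$ and $p,q>0$. On them, $L_\theta$ is invariant under $(n,r)\mapsto(-n,-r)$, so its derivatives in $n$ and $r$ vanish at $n=r=0$. There
\[
L_\theta=m^2+\theta^2\left(p^2+p^{-2}+\left(1+(1+m)^2\right)q^2+q^{-2}\right),
\]
and the remaining three derivatives vanish when
\[
p=1,\qquad q=\left(1+(1+m)^2\right)^{-1/4},\qquad m+\frac{\theta^2(1+m)}{\sqrt{1+(1+m)^2}}=0.
\]
By the intermediate value theorem, the last equation has a root $m\in(-1,0)$, and this root satisfies $\abs m\le\theta^2$. The resulting stationary points converge to $\bmu_0=\mathbf 0$ and $C_0=\diag(1,2^{-1/4})$. Hence $\Gamma_0^2=\GLap$, in agreement with Theorem~\ref{thm:main}. However, at these points,
\[
\frac{\partial L_\theta}{\partial z}=2\theta^3(1+m)q^2\neq0\qquad\text{for every }\theta\neq0.
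\]

\section{Conclusions}\label{sec:concl}
We reduced the convergence theorem of Ref.~\citen{source} to the scalar identity \eqref{eq:identity}, obtained from one column operation and the mean value theorem. The proof applies both to Cholesky factors and to general invertible factors (Theorem~\ref{thm:main}). The same identity shows that bounded families of stationary points, and in particular minimizers, converge to a nondegenerate limit (Corollary~\ref{cor:bounded}).

The other limitations of the original theorem remain. It concerns the MAP estimate and the Laplace covariance, which may differ from the posterior mean and covariance when $\F$ is not affine. It requires a $C^1$ forward map, which in general excludes surrogates with ReLU activations. Finally, it describes exact stationary points in $(\bmu,C)$ and does not measure how closely a trained encoder approaches them.

\end{document}
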